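# On the Ritz-Value Error Estimates in the Generalized Lanczos Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence of the Generalized Lanczos Trust-Region (GLTR) method is governed by the condition number $\varkappa$ of the Hessian shifted by the optimal Lagrange multiplier. Since $\varkappa$ is unknown, Zhang, Shen and Li [*SIAM J. Optim.*, 27:2110–2142 (2017)] replaced it in their error bounds by the condition number $\varkappa_k$ of the $k$th projected problem, and used the result to stop the iteration. We ask when these estimates are true upper bounds. For nondegenerate problems in exact arithmetic, we first prove that $\varkappa_k$ increases with $k$ and never exceeds $\varkappa$. In particular, the estimates never exceed the proven bounds. We then show that a crude approximation of $\varkappa$ is enough to make them valid. Once the iterate is on the boundary, $k\ge 2\ln\varkappa$ and $\varkappa_k\ge5\varkappa^{2/3}$, the estimates bound both the solution error and the objective error, at that step and at all later ones. The exponent $2/3$ cannot be lowered for either estimate.

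**Key words.** Trust-region subproblem, Lanczos method, Ritz values, condition number, stopping criterion

**AMS subject classifications.** 90C20, 65F10, 65F15, 65F35

## 1 Introduction

Given $H=H^\top\in\mathbb R^{n\times n}$, $\boldsymbol 0\ne\boldsymbol g\in\mathbb R^n$ and $\Delta>0$, the *trust-region subproblem* (TRS) is

$$\min_{\|\boldsymbol s\|\le\Delta}f(\boldsymbol s),\qquad f(\boldsymbol s):=\tfrac12\boldsymbol s^\top H\boldsymbol s+\boldsymbol g^\top\boldsymbol s.\tag{1.1}$$

The GLTR method of Gould, Lucidi, Roma and Toint [5] approximates its solution $\boldsymbol s_{\rm opt}$ and multiplier $\lambda_{\rm opt}$ by the solution $\boldsymbol s_k$ and multiplier $\lambda_k$ of (1.1) restricted to $\mathcal K_k=\operatorname{span}\{\boldsymbol g,H\boldsymbol g,\dots,H^k\boldsymbol g\}$.

Let $\theta_1\le\dots\le\theta_n$ be the eigenvalues of $H$, and let $\sigma_1^{(k)}<\dots<\sigma_{k+1}^{(k)}$ be its Ritz values on $\mathcal K_k$. Put

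$$\begin{aligned}a&=\theta_1+\lambda_{\rm opt},&b&=\theta_n+\lambda_{\rm opt},&\varkappa&=b/a,\\ a_k&=\sigma_1^{(k)}+\lambda_k,&b_k&=\sigma_{k+1}^{(k)}+\lambda_k,&\varkappa_k&=b_k/a_k.\end{aligned}$$

We call (1.1) *nondegenerate* if $a>0$. In that case, when $\|\boldsymbol s_k\|=\Delta$, Zhang, Shen and Li [14, Theorem 4.2] proved

$$f(\boldsymbol s_k)-f(\boldsymbol s_{\rm opt})\le2b\,\zeta_k^2,\qquad\|\boldsymbol s_k-\boldsymbol s_{\rm opt}\|\le2\sqrt\varkappa\,\zeta_k,\tag{1.2}$$

where $\zeta_k=Z_k(a,b)$ and

$$Z_k(a,b):=\min\left\{\frac{\Delta}{\mathscr T_{k+1}\big(\frac{b+a}{b-a}\big)},\ \frac{\|\boldsymbol g\|}2\Big(\frac1a-\frac1b\Big)\Gamma_{b/a}^{-k}\right\},\qquad\Gamma_t:=\frac{\sqrt t+1}{\sqrt t-1}.\tag{1.3}$$

Here $\mathscr T_j$ is the $j$th Chebyshev polynomial of the first kind. The second term in (1.3) comes from the best polynomial approximation of $1/x$ on $[a,b]$.

Since $a$ and $b$ are unavailable, they set $\chi_k:=Z_k(a_k,b_k)$ for $k\ge1$ and proposed the following as approximate inequalities [14, (4.35)]:

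$$f(\boldsymbol s_k)-f(\boldsymbol s_{\rm opt})\le2b_k\,\chi_k^2,\tag{1.4a}$$

$$\|\boldsymbol s_k-\boldsymbol s_{\rm opt}\|\le2\sqrt{\varkappa_k}\,\chi_k.\tag{1.4b}$$

A stopping criterion built on (1.4a) performed well in their experiments.

This paper asks *when the inequalities (1.4) are actually true*. A perturbation argument gives a discouraging answer. Because $\zeta_k$ behaves like $e^{-2k/\sqrt\varkappa}$, keeping $\chi_k$ comparable to $\zeta_k$ requires $\varkappa_k/\varkappa=1+O(\sqrt\varkappa/k)$. It is not even clear on which side of $\varkappa$ the number $\varkappa_k$ lies, because $a_k$ is the sum of a decreasing Ritz value and an increasing multiplier. The discussion of [14, Proposition 4.1] allows for both sides.

The theory of GLTR has grown since [14]. Carmon and Duchi [1] gave linear and sublinear bounds for the objective error, together with lower bounds. Jia and Wang [8] and Feng and Wu [3] bounded the multiplier error, the solution error and the residual, with linear rates expressed through $\varkappa$. Closer to our question, Gould and Simoncini [6] bounded the residual at a rate given by the projected condition number. For linear systems, Meurant and Tichý [11] studied the heuristic substitution of a Ritz value into an error bound for the conjugate gradient (CG) method. To our knowledge, neither the order relation between $\varkappa_k$ and $\varkappa$ nor a criterion for (1.4) has been established.

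We obtain three results, all for nondegenerate problems in exact arithmetic.

1. The intervals $[a_k,b_k]$ are nested and contained in $[a,b]$ (Theorem 3.1). Thus GLTR never meets a projected problem that is worse conditioned than the original one.
2. On the boundary, both inequalities (1.4) hold once $\varkappa_k\ge5\varkappa^{2/3}$, provided that $k\ge2\ln\varkappa$ or $\chi_k\le\Delta/4$ (Theorem 4.2). So $\varkappa$ may be underestimated by a factor of order $\varkappa^{1/3}$, however large $k$ is. When $\chi_k\le\Delta/4$, the condition $\varkappa_k\ge16\varkappa^{2/3}(\ln\varkappa)^{-1/3}$ also suffices for (1.4a).
3. The threshold $\varkappa^{2/3}$ for (1.4b) and the threshold $\varkappa^{2/3}(\ln\varkappa)^{-1/3}$ for (1.4a) are optimal up to absolute constants (Theorem 5.1).

Section 2 collects basic facts about GLTR. Section 3 proves the nesting property, section 4 contains the error analysis, and section 5 shows sharpness. Section 6 concludes.

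**Notation.** Vectors are in bold, $\|\cdot\|$ is the 2-norm, and $\boldsymbol e_j$ is the $j$th coordinate vector. Inequalities between vectors are entrywise. $\mathbb P_k$ is the set of real polynomials of degree at most $k$, and $H_{\rm opt}:=H+\lambda_{\rm opt}I$.

## 2 Preliminaries on GLTR

We assume throughout that (1.1) is nondegenerate. Recall [12] that a feasible $\boldsymbol s$ solves (1.1) if and only if there is $\lambda\ge0$ such that $(H+\lambda I)\boldsymbol s=-\boldsymbol g$, $\lambda(\Delta-\|\boldsymbol s\|)=0$, and $H+\lambda I$ is positive semidefinite.

Let $k_{\max}$ be the first index for which $\mathcal K_k$ is invariant under $H$. For $k\le k_{\max}$, the Lanczos process gives an orthonormal basis matrix $Q_k$ of $\mathcal K_k$. We choose the signs of its columns so that $Q_k\boldsymbol e_1=-\boldsymbol g/\gamma_0$ with $\gamma_0=\|\boldsymbol g\|$, and

$$T_k=Q_k^\top HQ_k=\begin{bmatrix}\delta_0&-\gamma_1\\-\gamma_1&\delta_1&\ddots\\&\ddots&\ddots&-\gamma_k\\&&-\gamma_k&\delta_k\end{bmatrix},\qquad\gamma_i>0.$$

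Then

$$p(H)\boldsymbol g=-\gamma_0Q_k\,p(T_k)\boldsymbol e_1\quad\text{for all }p\in\mathbb P_k.\tag{2.1}$$

The iterate is $\boldsymbol s_k=Q_k\boldsymbol h_k$, where $(T_k+\lambda_kI)\boldsymbol h_k=\gamma_0\boldsymbol e_1$. Whenever $T_k+\lambda I$ is positive definite, write $\boldsymbol h_k(\lambda)=\gamma_0(T_k+\lambda I)^{-1}\boldsymbol e_1$.

The next lemma gathers known facts. The monotonicity of the multipliers is due to Lukšan, Matonoha and Vlček [10]; see also [2, 5]. Positivity in the Lanczos basis was used by Frommer [4] to prove monotone convergence for matrix functions.

**Lemma 2.1.** *Let $0\le k\le k_{\max}$.*

(i) *$T_k+\lambda_kI$ is positive definite. Whenever $T_k+\lambda I$ is positive definite, all entries of its inverse are positive.*

(ii) *If $k<l\le k_{\max}$ and $T_l+\lambda I$ is positive definite, the first $k+1$ entries of $\boldsymbol h_l(\lambda)$ exceed those of $\boldsymbol h_k(\lambda)$.*

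(iii) *$\lambda_k$ and $\|\boldsymbol s_k\|$ are nondecreasing in $k$. Moreover $\lambda_{k_{\max}}=\lambda_{\rm opt}$ and $\boldsymbol s_{k_{\max}}=\boldsymbol s_{\rm opt}$.*

*Proof.* (i) The matrix $T_k+\lambda_kI$ is positive semidefinite and has $\boldsymbol e_1$ in its range. A null vector would therefore have first entry zero, which is impossible for an unreduced tridiagonal matrix. For the inverse, write $T_k+\lambda I=cI-P$ with $P$ nonnegative and irreducible, and use the Neumann series.

(ii) The difference is a positive multiple of $(T_k+\lambda I)^{-1}\boldsymbol e_{k+1}$.

(iii) Let $k<l$. If $\lambda_k>\lambda_l$, then $\Delta=\|\boldsymbol h_k\|<\|\boldsymbol h_k(\lambda_l)\|<\|\boldsymbol h_l\|$, a contradiction. If $\lambda_l>0$, then $\|\boldsymbol h_l\|=\Delta\ge\|\boldsymbol h_k\|$. Otherwise $\lambda_k=\lambda_l=0$ and (ii) applies. Finally, $\boldsymbol s_{\rm opt}=-H_{\rm opt}^{-1}\boldsymbol g$ belongs to $\mathcal K_{k_{\max}}$. □

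## 3 Conditioning of the projected problems

We first compare two iterates entry by entry. Fix $0\le k<l\le k_{\max}$ and write

$$\boldsymbol h_k=[x_1,\dots,x_{k+1}]^\top,\qquad\boldsymbol h_l=[y_1,\dots,y_{l+1}]^\top.$$

All these entries are positive. Set $x_0=y_0=1$, $x_{k+2}=0$ and $u_i=x_i/y_i$.

**Lemma 3.1.** *Let $1\le j\le k+1$ and $v_j=\min\{1,u_j\}$. Then*

$$u_i\ge v_j\quad(0\le i\le j),\qquad\text{and}\qquad\sum_{i=j}^{k+1}x_i^2\le v_j^2\sum_{i=j}^{l+1}y_i^2.\tag{3.1}$$

*Proof.* For $1\le i\le k+1$ we have

$$\begin{aligned}(\delta_{i-1}+\lambda_k)x_i&=\gamma_{i-1}x_{i-1}+\gamma_ix_{i+1},\\(\delta_{i-1}+\lambda_l)y_i&=\gamma_{i-1}y_{i-1}+\gamma_iy_{i+1}.\end{aligned}\tag{3.2}$$

Put $W_i=\gamma_iy_iy_{i+1}(u_{i+1}-u_i)$. Multiplying the two equations by $y_i$ and $x_i$, respectively, and subtracting gives

$$W_{i-1}-W_i=(\lambda_l-\lambda_k)x_iy_i\ge0.$$

So once the sequence $u_0,u_1,\dots,u_{k+1}$ starts to decrease, it keeps decreasing. Since $u_0=1$, the first claim follows.

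If $u_j<1$, the decrease has begun by index $j$. Hence $x_i\le u_jy_i$ for $i\ge j$, which gives the second claim. If $u_j\ge1$, then $x_i\ge y_i$ for $i\le j$, and by Lemma 2.1(iii),

$$\sum_{i\ge j}x_i^2=\|\boldsymbol h_k\|^2-\sum_{1\le i<j}x_i^2\le\|\boldsymbol h_l\|^2-\sum_{1\le i<j}y_i^2=\sum_{i\ge j}y_i^2.\qquad\square$$

**Theorem 3.1.** *Suppose (1.1) is nondegenerate. For $0\le k<l\le k_{\max}$,*

$$a\le a_l<a_k\le b_k<b_l\le b.$$

*In particular, $1=\varkappa_0<\varkappa_1<\dots<\varkappa_{k_{\max}}\le\varkappa$.*

*Proof.* The inequalities for the upper endpoints follow from strict interlacing and Lemma 2.1(iii). Also $a_{k_{\max}}\ge a$, since $\lambda_{k_{\max}}=\lambda_{\rm opt}$. It remains to prove $a_l<a_k$.

We use Jacobi's classical factorization of a quadratic form through a positive solution of its difference equation. Let $c_i=\gamma_{i-1}x_{i-1}x_i$. For $\boldsymbol z\in\mathbb R^{k+1}$ and $z_0=0$, expanding the squares and using (3.2) shows that

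$$\boldsymbol z^\top(T_k+\lambda_kI)\boldsymbol z=\sum_{i=1}^{k+1}w_i^2,\qquad w_i:=\sqrt{c_i}\Big(\frac{z_i}{x_i}-\frac{z_{i-1}}{x_{i-1}}\Big).$$

The map $\boldsymbol z\mapsto\boldsymbol w$ is invertible, with $z_m=x_m\sum_{i\le m}w_i/\sqrt{c_i}$. Hence $\|\boldsymbol z\|^2=\boldsymbol w^\top G\boldsymbol w$, where

$$G_{ij}=\frac1{\sqrt{c_ic_j}}\sum_{m\ge\max\{i,j\}}x_m^2.$$

Therefore $1/a_k=\lambda_{\max}(G)$. In the same way $1/a_l=\lambda_{\max}(G')$, where $G'$ has order $l+1$ and is built from the $y_m$ and $c_i'=\gamma_{i-1}y_{i-1}y_i$.

Let $1\le i\le j\le k+1$. By the first part of (3.1), $c_i=u_{i-1}u_ic_i'\ge v_j^2c_i'$, and likewise $c_j\ge v_j^2c_j'$. With the second part, this gives

$$0<G_{ij}\le G_{ij}'.$$

Thus $G$ is dominated entrywise by a proper principal submatrix of the positive matrix $G'$. The Perron–Frobenius theorem yields $\lambda_{\max}(G)<\lambda_{\max}(G')$. □

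**Corollary 3.1.** *Suppose (1.1) is nondegenerate and $0\le k\le k_{\max}$. Then*

$$0\le\lambda_{\rm opt}-\lambda_k\le\sigma_1^{(k)}-\theta_1,\tag{3.3}$$

*and $\chi_k\le\zeta_k$ if $k\ge1$. If $\|\boldsymbol s_k\|=\Delta$, then also*

$$f(\boldsymbol s_k)-f(\boldsymbol s_{\rm opt})\le\tfrac12\Delta^2(\lambda_{\rm opt}-\lambda_k)\le\tfrac12\Delta^2\big(\sigma_1^{(k)}-\theta_1\big).\tag{3.4}$$

*Proof.* The upper bound in (3.3) restates $a\le a_k$. Both terms in (1.3) increase when the interval is enlarged, so $\chi_k\le\zeta_k$.

For (3.4) we may assume $k<k_{\max}$ and take $l=k_{\max}$ in Lemma 3.1. Both iterates have norm $\Delta$, so (3.1) with $j=1$ forces $x_1\ge y_1$. Now subtract

$$2f(\boldsymbol s_{\rm opt})=-\gamma_0y_1-\lambda_{\rm opt}\Delta^2\quad\text{from}\quad2f(\boldsymbol s_k)=-\gamma_0x_1-\lambda_k\Delta^2.\qquad\square$$

**Remark 3.1.** In [14, Example 5.1] the estimates (1.4) were observed to lie below the bounds (1.2). By Theorem 3.1 and Corollary 3.1 they can never lie above them. So (1.4) cannot be obtained by weakening (1.2).

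**Remark 3.2.** By (3.3) and (3.4), every bound for the leftmost Ritz value becomes a bound for GLTR. For example, let $\boldsymbol u_1$ be a unit eigenvector for $\theta_1$ with $|\boldsymbol u_1^\top\boldsymbol g|\ge c\|\boldsymbol g\|>0$. A result of Kuczyński and Woźniakowski [9], in the form [1, Lemma 3], gives

$$\sigma_1^{(k)}-\theta_1\le(\theta_n-\theta_1)\frac{\ln^2(4/c^2)}{16(k+\frac12)^2}.\tag{3.5}$$

For indefinite $H$ and boundary iterates, (3.4) thus replaces the factor $4+\frac18\ln^2(4/c^2)$ in the sublinear bound of [1, Theorem 1] by $\frac1{32}\ln^2(4/c^2)$.

The Krylov structure is essential in Theorem 3.1.

**Example 3.1.** Let $H=\operatorname{diag}(-1,-1,8)$, $\boldsymbol g=-[0,4,30]^\top$ and $\Delta=5$. Then $\lambda_{\rm opt}=2$ and $\varkappa=10$. On $\operatorname{span}\{\boldsymbol g,\boldsymbol e_1\}$ the projected Hessian is $\operatorname{diag}(\delta_0,-1)$ with $\delta_0=7184/916$. Since $\boldsymbol g\perp\boldsymbol e_1$ and $\|\boldsymbol g\|/(\delta_0+1)<5$, the projected problem has multiplier $1$ and is degenerate.

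## 4 Error analysis in terms of the Ritz values

In this section $1\le k\le k_{\max}$ and $\|\boldsymbol s_k\|=\Delta$, so that $\|\boldsymbol s_{\rm opt}\|=\Delta$ as well. The errors vanish at $k_{\max}$, so in the proofs we assume $k<k_{\max}$. Put

$$A=T_k+\lambda_kI,\qquad d=\lambda_{\rm opt}-\lambda_k\ge0,$$

and let $a_k=t_1<\dots<t_{k+1}=b_k$ be the eigenvalues of $A$.

### 4.1 Reduction to a minimal residual

For $t\ge0$ define

$$\mu(t):=\min\big\{\gamma_0\|p(A)\boldsymbol e_1\|:\ p\in\mathbb P_k,\ p(-t)=1\big\}.$$

By (2.1), this is the residual norm after $k$ minimal residual steps on $(H+(\lambda_k+t)I)\boldsymbol s=-\boldsymbol g$. It depends only on the projected problem, so it can be bounded with polynomials on $[a_k,b_k]$ rather than on $[a,b]$.

Let $\omega_i>0$ be the squared components of $\gamma_0\boldsymbol e_1$ in an orthonormal eigenbasis of $A$, and let $\mathcal L_i$ be the Lagrange polynomials for the nodes $t_i$. The Cauchy–Schwarz inequality gives

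$$\mu(t)^{-2}=\sum_i\mathcal L_i(-t)^2/\omega_i.$$

Moreover $\mathcal L_i(-d)/\mathcal L_i(0)=\prod_{j\ne i}(1+d/t_j)$, which is smallest for $i=1$. With

$$\xi_j:=\frac d{t_j+d},\qquad S:=\sum_{j\ge2}\xi_j,$$

we obtain

$$\mu(d)\le\mu(0)\prod_{j\ge2}(1-\xi_j)\le\mu(0)\min\big\{e^{-S},\,(1+d/b_k)^{-k}\big\}.\tag{4.1}$$

**Lemma 4.1.** *We have*

$$\|\boldsymbol s_k-\boldsymbol s_{\rm opt}\|\le\frac{\sqrt2\,\mu(0)}a,\qquad f(\boldsymbol s_k)-f(\boldsymbol s_{\rm opt})\le\frac{3\mu(0)^2}{2a}+\frac{d\,\mu(d)^2}{2a^2}.\tag{4.2}$$

*Proof.* Let $\boldsymbol x=\boldsymbol h_k(\lambda_{\rm opt})$, so that $Q_k\boldsymbol x$ is the CG iterate for $H_{\rm opt}\boldsymbol s=-\boldsymbol g$. Put

$$\boldsymbol\varepsilon=\boldsymbol s_{\rm opt}-Q_k\boldsymbol x,\qquad E=\boldsymbol\varepsilon^\top H_{\rm opt}\boldsymbol\varepsilon,\qquad D=\Delta^2-\|\boldsymbol x\|^2.$$

We need two facts of the kind familiar from the theory of CG [7, 11].

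First, $H_{\rm opt}\boldsymbol\varepsilon\perp\mathcal K_k$, so $\boldsymbol\varepsilon$ has the least $H_{\rm opt}$-norm in $\boldsymbol s_{\rm opt}+\mathcal K_k$. This set contains $p(H+\lambda_kI)\boldsymbol s_{\rm opt}$ whenever $p\in\mathbb P_k$ and $p(-d)=1$. By (2.1),

$$E\le\mu(d)^2/a,\qquad\|\boldsymbol\varepsilon\|^2\le E/a.\tag{4.3}$$

Second, $\boldsymbol\varepsilon=\psi(H_{\rm opt})\boldsymbol s_{\rm opt}$ with $\psi(z)=\prod_j\big(1-z/(t_j+d)\big)$. Let $\beta=\sum_j(t_j+d)^{-1}$. The polynomial $1-\psi(z)-\beta z\psi(z)$ vanishes to second order at $0$, so it equals $z^2q(z)$ with $q\in\mathbb P_k$. Thus

$$Q_k\boldsymbol x=\beta H_{\rm opt}\boldsymbol\varepsilon-H_{\rm opt}\,q(H_{\rm opt})\boldsymbol g.$$

Taking the inner product with $\boldsymbol\varepsilon$ gives $\boldsymbol\varepsilon^\top Q_k\boldsymbol x=\beta E$. Hence

$$D=\|\boldsymbol\varepsilon\|^2+2\beta E,\qquad\text{where}\quad d\beta=\xi_1+S.\tag{4.4}$$

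Now let $\nu_j$ be the squared components of $\boldsymbol h_k$ in the eigenbasis of $A$. Passing from $\boldsymbol h_k$ to $\boldsymbol x$ multiplies the $j$th component by $1-\xi_j$. Therefore

$$D=\sum_j\xi_j(2-\xi_j)\nu_j,\qquad\|\boldsymbol h_k-\boldsymbol x\|^2=\sum_j\xi_j^2\nu_j\le\frac{\xi_1D}{2-\xi_1}.\tag{4.5}$$

We have $\xi_1\beta=(1-\xi_1)(\xi_1+S)/a_k$, and $a_k\ge a$ by Theorem 3.1. So (4.3)–(4.5) give

$$\|\boldsymbol h_k-\boldsymbol x\|^2\le\frac{\xi_1+2(1-\xi_1)(\xi_1+S)}{2-\xi_1}\cdot\frac Ea\le(1+S)\frac Ea.$$

The last step uses $\xi_1+2\xi_1(1-\xi_1)=2-\xi_1-2(1-\xi_1)^2$.

By Lemma 2.1, both $\boldsymbol h_k-\boldsymbol x=d(A+dI)^{-1}\boldsymbol h_k$ and $Q_k^\top\boldsymbol\varepsilon$ are nonnegative. Since $\boldsymbol s_k-\boldsymbol s_{\rm opt}=Q_k(\boldsymbol h_k-\boldsymbol x)-\boldsymbol\varepsilon$, it follows from (4.1) and (4.3) that

$$\|\boldsymbol s_k-\boldsymbol s_{\rm opt}\|^2\le\|\boldsymbol h_k-\boldsymbol x\|^2+\|\boldsymbol\varepsilon\|^2\le(2+S)e^{-2S}\frac{\mu(0)^2}{a^2}\le\frac{2\mu(0)^2}{a^2}.$$

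Finally, $\|\boldsymbol s_k\|=\|\boldsymbol s_{\rm opt}\|$ implies

$$\begin{aligned}2\big[f(\boldsymbol s_k)-f(\boldsymbol s_{\rm opt})\big]&=(\boldsymbol s_k-\boldsymbol s_{\rm opt})^\top H_{\rm opt}(\boldsymbol s_k-\boldsymbol s_{\rm opt})\\&=E+\sum_j(t_j+d)\xi_j^2\nu_j=E+d\sum_j\xi_j\nu_j.\end{aligned}\tag{4.6}$$

By (4.3)–(4.5), this is at most $E+dD\le(3+2S)E+dE/a$. The second bound in (4.2) now follows from (4.1), (4.3) and $(3+2S)e^{-2S}\le3$. □

### 4.2 Polynomials on the Ritz interval

Put $\alpha=\ln\Gamma_{\varkappa_k}$ and

$$\bar a_k:=\frac{b_k}{\varkappa_k-1}=b_k\sinh^2\frac\alpha2=a_k\cosh^2\frac\alpha2,\qquad L:=\ln\frac\Delta{\chi_k}.$$

In this notation,

$$\chi_k=\min\left\{\frac\Delta{\cosh((k+1)\alpha)},\ \frac{\gamma_0e^{-k\alpha}}{2\bar a_k}\right\}.\tag{4.7}$$

The Chebyshev polynomial alone only gives a bound of order $b_k\chi_k$ for $\mu(0)$ when $\varkappa_k$ is large. To gain a factor $\varkappa_k$, we spend about $\sqrt{\varkappa_k}$ degrees on a Fejér polynomial. Such polynomials are a standard tool for singular linear systems; cf. [13].

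**Lemma 4.2.** *We have $\mu(0)\le a_k\Delta$ and $\mu(0)\le8\bar a_k\chi_k$. If $\chi_k\le\Delta/4$, then*

$$\mu(t)\le\frac{8\bar a_k\chi_k}{1+Lt/(24\bar a_k)}\quad\text{for all }t\ge0.\tag{4.8}$$

*Proof.* Recall that $\gamma_0\boldsymbol e_1=A\boldsymbol h_k$. The choice $p(z)=\prod_{j\ge2}(1-z/t_j)$ gives $\mu(0)\le a_k\Delta$. This is below $4\bar a_k\chi_k$ if $\chi_k>\Delta/4$. It therefore suffices to prove (4.8), and we assume $L\ge\ln4$.

If $p(0)=1$ and all zeros of $p$ are positive, then $p(-t)\ge1-p'(0)t$ for $t\ge0$. So it is enough to find such a $p\in\mathbb P_k$ with

$$\gamma_0\|p(A)\boldsymbol e_1\|\le8\bar a_k\chi_k,\qquad-p'(0)\ge\frac L{24\bar a_k}.\tag{4.9}$$

We use the polynomials

$$r_j(z)=\frac1{\cosh(j\alpha)}\mathscr T_j\Big(\frac{b_k+a_k-2z}{b_k-a_k}\Big),\qquad F_N(z)=\frac{b_k\big[1-\mathscr T_N(1-2z/b_k)\big]}{2N^2z}.$$

They have degrees $j$ and $N-1$, equal $1$ at $0$, and have only positive zeros. On $[a_k,b_k]$ we have $|r_j|\le1/\cosh(j\alpha)$ and $|zF_N(z)|\le b_k/N^2$. Also

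$$-r_j'(0)=\frac{j\sinh\alpha\,\tanh(j\alpha)}{2\bar a_k},\qquad-F_N'(0)=\frac{N^2-1}{3b_k}.$$

Since $\tanh(\frac14\ln4)=\frac13$,

$$j\alpha\ge L/4\quad\Longrightarrow\quad-r_j'(0)\ge\frac L{24\bar a_k}.\tag{4.10}$$

*Case 1: the second term in (4.7) is the minimum.* Take $p=r_k$. Then

$$\gamma_0\|p(A)\boldsymbol e_1\|\le2\gamma_0e^{-k\alpha}=4\bar a_k\chi_k.$$

From $\gamma_0\ge a_k\Delta$ and $\bar a_k\le a_ke^\alpha$ we get $e^L\le2e^{(k+1)\alpha}\le2e^{2k\alpha}$. Thus $k\alpha\ge(L-\ln2)/2\ge L/4$, and (4.10) applies.

*Case 2: the first term is the minimum.* Now $\cosh((k+1)\alpha)=e^L\ge4$, which implies $(k+1)\alpha>2$ and $(k+1)\alpha\ge L+\frac12$. Take $p=F_N\,r_{k+1-N}$, with $1\le N\le k+1$ chosen below. Then

$$\|p(A)A\boldsymbol h_k\|\le\frac{b_k\Delta}{N^2\cosh((k+1-N)\alpha)}\le C_N\,\bar a_k\chi_k,\qquad C_N:=\frac{e^{N\alpha}}{N^2\sinh^2(\alpha/2)}.$$

If $\alpha>1.3$, let $N=1$. Then $C_1=4/(1-e^{-\alpha})^2<8$ and $k\alpha\ge L/2$, so (4.9) holds.

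If $\alpha\le1.3$, let $N=\lceil1.5/\alpha\rceil$, so that $2\le N\le k+1$. Then $y:=N\alpha$ lies in $[1.5,2.6]$: this is clear for $\alpha\le1.1$, and otherwise $N=2$. The convex function $e^y/y^2$ is below $2$ at both ends of this interval, so $C_N\le4e^y/y^2<8$. Moreover,

$$-F_N'(0)\ge\frac{y^2}{16\bar a_k}>\frac1{8\bar a_k},$$

which gives (4.9) when $L\le3$. When $L>3$, we have $(k+1-N)\alpha\ge L-2.1\ge L/4$, and (4.10) gives (4.9). □

### 4.3 When the estimates are upper bounds

Combining the two lemmas gives bounds with the rate of the projected problem and a prefactor that does not grow with $k$.

**Theorem 4.1.** *Suppose (1.1) is nondegenerate, $1\le k\le k_{\max}$ and $\|\boldsymbol s_k\|=\Delta$. Let*

$$R_k:=\frac{\bar a_k}a\le\frac\varkappa{\varkappa_k-1}.$$

*Then*

$$\|\boldsymbol s_k-\boldsymbol s_{\rm opt}\|\le8\sqrt2\,R_k\,\chi_k.\tag{4.11}$$

*If in addition $\chi_k\le\Delta/4$, then*

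$$f(\boldsymbol s_k)-f(\boldsymbol s_{\rm opt})\le\frac{96}{\varkappa_k-1}\left(R_k+\frac{2R_k^2}{\ln(\Delta/\chi_k)}\right)b_k\chi_k^2.\tag{4.12}$$

*Proof.* The bound on $R_k$ follows from $b_k\le b$. By (4.8) and $(1+z)^2\ge4z$,

$$d\,\mu(d)^2\le384\,\bar a_k^3\chi_k^2/L.\tag{4.13}$$

Insert this and $\mu(0)\le8\bar a_k\chi_k$ into (4.2). □

**Theorem 4.2.** *Suppose (1.1) is nondegenerate, $1\le k\le k_{\max}$ and $\|\boldsymbol s_k\|=\Delta$.*

(i) *If $\varkappa_k\ge5\varkappa^{2/3}$, then (1.4b) holds. If moreover $\chi_k\le\Delta/4$ or $k\ge2\ln\varkappa$, then (1.4a) holds.*

(ii) *If $\varkappa_k\ge5\varkappa^{2/3}$ and $k\ge2\ln\varkappa$, then (1.4a) and (1.4b) also hold at every later step.*

(iii) *If $\varkappa_k\ge16\,\varkappa^{2/3}(\ln\varkappa)^{-1/3}$ and $\chi_k\le\Delta/4$, then (1.4a) holds.*

*Proof.* Write $K=\varkappa_k$.

(i) Since $K\le\varkappa$, the hypothesis forces $K\ge125$. Hence

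$$\frac{R_k^2}{K-1}\le\frac{K^3}{125(K-1)^3}<\frac1{120},\qquad\frac{R_k}{K-1}<\frac1{120},\qquad R_k^2\le\frac{\varkappa^{2/3}}{24}.\tag{4.14}$$

So (4.11) implies (1.4b). If $\chi_k\le\Delta/4$, then (4.12) implies (1.4a), because $\frac{96}{120}(1+2/\ln4)<2$.

Now let $\chi_k>\Delta/4$ and $k\ge2\ln\varkappa$. It suffices to bound the objective error by $b_k\Delta^2/8$. If $d\le b_k/4$, this follows from (3.4). Otherwise,

$$d\,(1+d/b_k)^{-2k}\le b_k(5/4)^{1-2k}\le\tfrac54b_k\varkappa^{-2/3}.$$

Using (4.1), (4.2), (4.14) and $\mu(0)\le a_k\Delta\le\bar a_k\Delta$, we get

$$f(\boldsymbol s_k)-f(\boldsymbol s_{\rm opt})\le\frac{b_k\Delta^2}2\left(\frac{3R_k}{K-1}+\frac54R_k^2\varkappa^{-2/3}\right)\le\frac{b_k\Delta^2}2\left(\frac1{40}+\frac5{96}\right)<\frac{b_k\Delta^2}8.$$

(ii) By Lemma 2.1(iii) and Theorem 3.1, the hypotheses remain true when $k$ increases.

(iii) If $d\le4b_ke^{-2L}$, then (3.4) gives (1.4a). Assume therefore that $d>4b_ke^{-2L}$. We claim that

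$$d\,\mu(d)^2\le4800\,\bar a_k^3\chi_k^2/\ln K.$$

For $L\ge\frac14\ln K$, this follows from (4.13). For $\ln4\le L<\frac14\ln K$, (4.8) gives

$$d\,\mu(d)^2\le\frac{192^2\,\bar a_k^4\chi_k^2}{L^2d}\le\frac{9216}{L^2}\cdot\frac{\sqrt K}{K-1}\,\bar a_k^3\chi_k^2,$$

and the claim follows from $(K-1)/\sqrt K\ge\ln K$.

Since $\ln\varkappa\le\sqrt\varkappa$, the hypothesis implies $K\ge16\sqrt\varkappa$. In particular $K\ge16$ and $\ln K\ge\frac12\ln\varkappa$. By (4.2),

$$\frac{f(\boldsymbol s_k)-f(\boldsymbol s_{\rm opt})}{b_k\chi_k^2}\le\frac{96\varkappa}{(K-1)^2}+\frac{2400\,\varkappa^2}{(K-1)^3\ln K}\le\Big(\frac{16}{15}\Big)^3\Big(\frac{96}{16^2}+\frac{4800}{16^3}\Big)<2.\qquad\square$$

If $\boldsymbol g$ is not nearly orthogonal to an extreme eigenspace, the threshold is reached after a number of steps of order $\varkappa^{1/3}$. For large $\varkappa$, this comes well before the $\sqrt\varkappa$ steps over which (1.2) begins to decay.

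**Corollary 4.1.** *Suppose (1.1) is nondegenerate with $\varkappa\ge1000$. Let $\boldsymbol u_1,\boldsymbol u_n$ be unit eigenvectors for $\theta_1,\theta_n$, and suppose that $|\boldsymbol u_1^\top\boldsymbol g|$ and $|\boldsymbol u_n^\top\boldsymbol g|$ are both at least $c\|\boldsymbol g\|>0$. Then (1.4a) and (1.4b) hold at every step with $\|\boldsymbol s_k\|=\Delta$ and $k\ge\varkappa^{1/3}\ln(4/c^2)$.*

*Proof.* Apply (3.5) to $H$ and to $-H$. Each extreme Ritz value is then within $\epsilon(b-a)$ of the corresponding eigenvalue, where $\epsilon=\varkappa^{-2/3}/16$. Since $\lambda_k\le\lambda_{\rm opt}$ and $(\varkappa-1)^{-1}\le0.11\varkappa^{-2/3}$,

$$\varkappa_k-1=\frac{b_k-a_k}{a_k}\ge\frac{1-2\epsilon}{(\varkappa-1)^{-1}+\epsilon}\ge5\varkappa^{2/3}.$$

Also $c^2\le\frac12$, so $k\ge2\varkappa^{1/3}\ge2\ln\varkappa$. Theorem 4.2(i) applies. □

**Remark 4.1.** The only unknown on the right-hand sides of (4.11) and (4.12) is $a$, and any positive lower bound may replace it. For instance, if $H$ is positive semidefinite and $\lambda_k>0$, then $a\ge\lambda_k$. In that case Theorem 4.1 gives guaranteed bounds from the quantities already computed for (1.4).

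**Remark 4.2.** For a constraint $\boldsymbol s^\top M\boldsymbol s\le\Delta^2$ with $M$ positive definite, all results apply to $M^{-1/2}HM^{-1/2}$ and $M^{-1/2}\boldsymbol g$, as in [14, Section 4.3]. The solution error is then measured in the $M$-norm.

## 5 Sharpness of the thresholds

We take a Toeplitz matrix and change its last diagonal entry. This creates a small eigenvalue of $H_{\rm opt}$ that the Lanczos process does not see until its final step.

**Theorem 5.1.** *There are two sequences of nondegenerate problems (1.1), each problem with a step $k$ at which $\|\boldsymbol s_k\|=\Delta$, such that $\varkappa\to\infty$, $k/\ln\varkappa\to\infty$, $\chi_k/\Delta\to0$, and*

(i) *in the first sequence, $\varkappa_k\ge0.4\,\varkappa^{2/3}$ and (1.4b) is false;*

(ii) *in the second sequence, $\varkappa_k\ge0.6\,\varkappa^{2/3}(\ln\varkappa)^{-1/3}$ and (1.4a) is false.*

*Proof.* Let $\rho\to\infty$. Take $n=\lfloor\sqrt\rho\,e^\rho/25\rfloor$ for (i) and $n=\lfloor e^\rho/25\rfloor$ for (ii). Put

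$$k=n-2,\qquad\vartheta=\rho/n,\qquad\tau=\rho^{-1/2}.$$

In both cases $\vartheta=o(1/\rho)$. The symbol $\sim$ means that the ratio tends to $1$.

*The problem.* Define $\boldsymbol x,\boldsymbol v\in\mathbb R^n$ and $\varsigma>0$ by

$$x_i=\frac{\sinh((n-i)\vartheta)}{\sinh\rho},\qquad v_i=\frac{\sinh(i\vartheta)}{\sinh\rho},\qquad\varsigma=\frac{x_{n-1}}\tau.$$

Let $J$ be tridiagonal with off-diagonal entries $-1$ and diagonal entries $2\cosh\vartheta$, except that $J_{nn}=v_{n-1}+\varsigma$. Then

$$J\boldsymbol x=\boldsymbol e_1-x_{n-1}\boldsymbol e_n,\qquad J\boldsymbol v=\varsigma\boldsymbol e_n.$$

The leading block $B$ of order $n-1$ has eigenvalues $2\cosh\vartheta-2\cos(j\pi/n)\ge\vartheta^2$, and its Schur complement in $J$ is $\varsigma$. So $J$ is positive definite, and

$$J^{-1}=\operatorname{diag}(B^{-1},0)+\boldsymbol v\boldsymbol v^\top/\varsigma.\tag{5.1}$$

Set $H=J-2\cosh\vartheta\,I$, $\boldsymbol g=-\boldsymbol e_1$ and $\Delta=\|\boldsymbol x+\tau\boldsymbol v\|$. By the optimality conditions, $\boldsymbol s_{\rm opt}=\boldsymbol x+\tau\boldsymbol v$, $\lambda_{\rm opt}=2\cosh\vartheta$ and $H_{\rm opt}=J$. The matrix $T_k$ is the leading block of $H$ of order $n-1$. In the proof of Lemma 4.1, the CG iterate is the present $\boldsymbol x$, and $\boldsymbol\varepsilon=\tau\boldsymbol v$.

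*The multiplier.* For $\varphi>0$, the squared norm of $\boldsymbol h_k(2\cosh\varphi)$ is

$$\Phi(\varphi)=\sum_{i=1}^{n-1}\frac{\sinh^2(i\varphi)}{\sinh^2(n\varphi)}=\frac1{4\sinh^2(n\varphi)}\left(\frac{\sinh((2n-1)\varphi)}{\sinh\varphi}-(2n-1)\right).$$

Uniformly for $\varphi\in[\vartheta/2,\vartheta]$,

$$2\varphi\,\Phi(\varphi)=1+O(\vartheta)+O(\rho e^{-\rho})=1+o(1/\rho).$$

We have $\|\boldsymbol x\|^2=\Phi(\vartheta)$, $\|\boldsymbol v\|^2=\Phi(\vartheta)+1$ and $\boldsymbol x^\top\boldsymbol v=O(ne^{-\rho})$. Hence

$$2\vartheta\Delta^2=1+\frac{1+o(1)}\rho,\qquad D=\Delta^2-\|\boldsymbol x\|^2\sim\frac{\Delta^2}\rho.$$

For large $\rho$, the equation $\Phi(\varphi)=\Delta^2$ therefore has a root $\varphi\in[\vartheta/2,\vartheta]$, and this root satisfies $\vartheta/\varphi=1+(1+o(1))/\rho$. It follows that $\|\boldsymbol s_k\|=\Delta$, $\lambda_k=2\cosh\varphi$, and

$$n\varphi=\rho-1+o(1),\qquad d=\lambda_{\rm opt}-\lambda_k\sim2\vartheta^2/\rho.$$

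*The condition numbers.* The endpoints $a_k$ and $b_k$ are $2\cosh\varphi\mp2\cos(\pi/n)$. Since $\pi/n=o(\vartheta)$, we have $a_k\sim\vartheta^2$ and $b_k\to4$. Gershgorin's theorem and $b\ge b_k$ give $b\to4$. Also $\varsigma\sim2\vartheta e^{-\rho}/\tau$, so the rank-one term dominates in (5.1), and $1/a\sim\tau e^\rho/(4\vartheta^2)$. Thus

$$\varkappa_k\sim\frac4{\vartheta^2},\qquad\varkappa\sim\frac{e^\rho}{\sqrt\rho\,\vartheta^2}.\tag{5.2}$$

*The estimates.* Since $(b_k+a_k)/(b_k-a_k)\ge\cosh\varphi$, for large $\rho$ we have

$$\chi_k\le\frac\Delta{\cosh((n-1)\varphi)}\le6e^{-\rho}\Delta.$$

Consequently,

$$2\sqrt{\varkappa_k}\,\chi_k\le(24+o(1))\frac{e^{-\rho}\Delta}\vartheta,\qquad2b_k\chi_k^2\le(288+o(1))e^{-2\rho}\Delta^2.\tag{5.3}$$

*The errors.* By (4.5), $\|\boldsymbol s_k-\boldsymbol x\|\le\xi_1\Delta=O(\Delta/\rho)$, whereas $\|\boldsymbol\varepsilon\|\sim\Delta/\sqrt\rho$. By (4.5) and (4.6), the objective error is at least $dD/4$. Hence

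$$\|\boldsymbol s_k-\boldsymbol s_{\rm opt}\|\sim\frac\Delta{\sqrt\rho},\qquad f(\boldsymbol s_k)-f(\boldsymbol s_{\rm opt})\ge\Big(\frac12+o(1)\Big)\frac{\vartheta^2\Delta^2}{\rho^2}.\tag{5.4}$$

For (i), $\vartheta\sim25\sqrt\rho\,e^{-\rho}$. By (5.3) and (5.4), inequality (1.4b) fails for large $\rho$, since $24<25$. By (5.2), $\varkappa\sim25/\vartheta^3$, so

$$\varkappa_k/\varkappa^{2/3}\to4\cdot25^{-2/3}>0.4.$$

For (ii), $\vartheta\sim25\rho e^{-\rho}$. Inequality (1.4a) fails for large $\rho$, since $288<25^2/2$. Here $\varkappa\sim25\sqrt\rho/\vartheta^3$ and $\ln\varkappa\sim3\rho$, so

$$\varkappa_k(\ln\varkappa)^{1/3}/\varkappa^{2/3}\to4\cdot25^{-2/3}\cdot3^{1/3}>0.6.$$

In both cases $k$ grows exponentially in $\rho$, while $\ln\varkappa=O(\rho)$. □

## 6 Concluding remarks

For a nondegenerate TRS, the shifted Ritz intervals of GLTR expand monotonically inside the spectral interval of $H_{\rm opt}$, even though the shift changes at every step. The estimates of Zhang, Shen and Li therefore never exceed their a priori bounds. They are nevertheless true bounds under a weak condition on $\varkappa_k$. Among boundary steps with $\chi_k\le\Delta/4$, the size of $\varkappa_k$ that guarantees this is, up to absolute constants, exactly $\varkappa^{2/3}$ for the solution and $\varkappa^{2/3}(\ln\varkappa)^{-1/3}$ for the objective value.

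The results assume exact arithmetic, and we have not optimized the constants. In particular, the condition $\varkappa_k\ge5\varkappa^{2/3}$ can be met only if $\varkappa\ge125$; Theorems 3.1 and 4.1 have no such restriction. Checking the condition during a run requires an upper bound on $\varkappa$, although a rough one may suffice.
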